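# Global Optimality Conditions, Uniform in the Tikhonov Parameter, for Control Problems Governed by Abel Type Integral Equations, with Application to a Semi-Infinite Rod

Claude

*Autonomous unpublished manuscript*

**Summary:** We consider a terminal least squares problem with box constraints and Tikhonov parameter $\nu\ge0$ for a scalar Hammerstein equation. The kernel is analytic and of order $t^{-\alpha}$, and the observation is of the matching Abel type. We assume bounded states, a smooth non-linearity with positive derivative in the control and, if $\nu>0$, a Legendre condition which is automatic in the control-affine case. For $\alpha\le2/3$ we find a radius $R>0$, independent of the target and of $\nu$, such that every stationary control with terminal residual less than $R$ is the unique global minimizer. For any admissible control with such a residual, the cost exceeds the global minimum by at most twice the defect in the minimum principle. The exponent $2/3$ is sharp. The results cover the heat equation on a half-line with a Stefan–Boltzmann boundary condition. For a rod of finite length $\ell\ge1$ the uniform statement can fail, and we prove it for $\nu\ge\exp(-\ell^2/(5T))$.

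**AMS Subject Classification:** Primary: 49K21, 49K20; Secondary: 45D05, 93B03

**Key words:** Global optimality, second order conditions, weakly singular kernel, positive reach, semilinear parabolic equation.

## 1. Introduction

Goldberg and Tröltzsch [13] derived second order sufficient conditions for weakly singular Hammerstein equations in order to decide whether a stationary boundary control of a semilinear heat equation is optimal. This theory has been developed in many directions. We refer to the survey [4], and to [3], [5] for problems without a Tikhonov term. It has two limitations. The coercivity of the second variation is a hypothesis which is hard to verify (cf. [19]), and the conclusion is only local. Semilinear tracking problems can indeed have non-global local minimizers, as shown by Pighin [17].

The closest earlier work on global optimality is that of Ahmad Ali, Deckelnick and Hinze [1], [2]; see also [9] for a parabolic system. By [1], a stationary control of a semilinear elliptic problem is globally optimal if a norm of its adjoint state is below a multiple of a positive power of the Tikhonov parameter $\nu$. This bound vanishes as $\nu\to0$. The geometric criteria of Chavent [6] and Polyak [18] assume finite curvature of the control-to-observation map, or small controls and a controllable linearization.

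Here we obtain a criterion which does not deteriorate as $\nu\to0$ and includes $\nu=0$. Nothing is assumed about the second variation or the switching points, whose number can be infinite even in linear heating problems [7]. The horizon, the non-linearity and the control bounds need not be small.

The problem is to minimize

$$J(u)=\tfrac12\|SN(x,u)-q\|^2+\tfrac\nu2\int_0^Tu(t)^2\,dt \tag{1.1}$$

subject to

$$x(t)=\phi(t)+\int_0^tk(t-s)\,g(x(s),u(s),s)\,ds, \tag{1.2}$$

$$u_1\le u(t)\le u_2\quad\text{a.e. on }[0,T]. \tag{1.3}$$

The target $q$ lies in a real Hilbert space $H$ with norm $\|\cdot\|$, the function $\phi$ is continuous, $\nu\ge0$, and $N(x,u)(t)=g(x(t),u(t),t)$. The measurable functions satisfying (1.3) form the set $U_{ad}$. With constants $\alpha\in(0,1)$ and $\gamma>0$ we assume:

**(A1)** $k$ is holomorphic in $\mathbb C\setminus(-\infty,0]$, real on $(0,\infty)$, and $|k(\zeta)|\le C|\zeta|^{-\alpha}$. The operator $S:L_2(0,T)\to H$ is linear, and $\|Sw\|^2$ lies between two fixed positive multiples of
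$$\int_0^T\!\!\int_0^T(2T-t-s)^{-\alpha}w(t)w(s)\,ds\,dt .$$

**(A2)** Every $u\in U_{ad}$ has a continuous state $x$ with values in a fixed compact interval $\mathcal X$. On $\mathcal X\times[u_1,u_2]\times[0,T]$ the function $g$ is measurable in $t$, of class $C^2$ in $(x,u)$, and bounded together with these derivatives. Moreover $g_u\ge\gamma$.

**(A3)** If $\nu>0$, then $g_u-u\,g_{uu}\ge\gamma$ on the same set.

If $g$ is affine in $u$, then (A3) follows from (A2). For the heat equation on a half-line, (A1) holds with $\alpha=1/2$.

We write $K$ for the Volterra operator with kernel $k(t-s)$, $\|\cdot\|_m$ for the $L_m$-norm, and $\beta=1-\alpha$. The singular Gronwall lemma [14, §7.1] is used without comment. It shows that the state in (A2) is unique, and that $I-aK$ and its adjoint are boundedly invertible in $L_m$ for bounded $a$. We call $Z(u)=SN(x,u)$ the *terminal state*.

Let $u_0\in U_{ad}$ have the state $x_0$. Its *residual* $p_0$ and *adjoint state* $\sigma$ are given by

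$$p_0=Z(u_0)-q,\qquad \sigma=S^*p_0+K^*(a\sigma),\qquad a(t)=g_x(x_0(t),u_0(t),t).$$

With the Hamiltonian $\mathcal H(t,u)=\sigma(t)g(x_0(t),u,t)+\nu u^2/2$, the *defect* in the minimum principle is

$$\Delta(u_0)=\int_0^T\Big[\mathcal H(t,u_0(t))-\min_{u_1\le u\le u_2}\mathcal H(t,u)\Big]dt .$$

The control $u_0$ is *stationary* if $\Delta(u_0)=0$.

Our main result, Theorem 2, states that under (A1)–(A3) with $\alpha\le2/3$ there are $R,c>0$, independent of $q$ and $\nu$, such that for all $u_0,u\in U_{ad}$

$$J(u)\ge J(u_0)-2\Delta(u_0)+c\int_0^T(|\sigma|+\nu)(u-u_0)^2dt+\frac12\Big(1-\frac{\|p_0\|}R\Big)\|Z(u)-Z(u_0)\|^2. \tag{1.4}$$

At a stationary control with small residual, the growth which second order conditions are meant to provide therefore holds automatically and globally. We do not compute a numerical value of $R$.

The proof uses the Hammerstein structure. The non-convex part of the increment of $J$ is bounded in terms of $\int|\sigma|(x-x_0)^2dt$, and the gain from the minimum principle carries the same weight $|\sigma|$. Section 2 compares the two by an inequality of Carleman type, with constants independent of the zeros of $\sigma$. We borrow the idea of pseudoanalytic extension from Dyn'kin [8]. The exponentiation of the Cauchy transform of a bounded density comes from the Markov moment problem [15].

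Three classical facts are used (see [12]).

- **(F1)** If $f$ is bounded and holomorphic in a strip and $m>0$, then $|f|^m$ is at most the Poisson integral of its boundary values.
- **(F2)** The boundary values of the Cauchy integral of $f\in L_1(\mathbb R)$ have $L_m$-quasinorm at most $C_m\|f\|_1$ on unit intervals, for $0<m<1$ (Kolmogorov).
- **(F3)** The Laplace transform of $f\in L_2(0,\infty)$ has $L_2$-norm at most $C\|f\|_2$ on every ray $\arg\zeta=\theta$, $|\theta|<\pi/2$ (Carleson's embedding theorem).

## 2. A Weighted Inequality for the Linearized Equation

For $w\in L_2(0,T)$ put $\chi=\min(1,|w|+|\mathcal Tw|)$, where $\mathcal Tw$ is the Hilbert transform of the extension of $w$ by zero. Thus $0\le\chi\le1$ and $\|\chi\|_2\le2\|w\|_2$.

**Theorem 1:** *Assume (A1) with $\alpha\le2/3$, and let $L,\varepsilon>0$. There is a constant $C=C(k,S,T,L,\varepsilon)$ with the following property. Let $p\in H$, let $a,\tilde a,w$ be real measurable functions of modulus at most $L$, and let*
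$$\sigma=S^*p+K^*(a\sigma),\qquad v=w-\tilde aKw .$$
*Then*
$$\int_0^T|\sigma|(Kw)^2dt\le\varepsilon\int_0^T|\sigma||v|\chi\,dt+C\|p\|\,\|Sw\|^2. \tag{2.1}$$

We prepare the proof by four lemmas. By scaling we may take $T=1$, $\|p\|=1$ and $|w|\le\pi/4$. The constants $c,C>0$ depend only on $k,S,L$ and on the parameters shown as subscripts.

We use the reversed time $\tau=1-t$ and extend $a,w,v$ by zero to $\tau>1$. In this section $x$ denotes $Kw$, so that
$$x(\tau)=\int_\tau^\infty k(s-\tau)w(s)\,ds .$$
If $\hat w$ is the Laplace transform of $w$, then
$$[w]^2:=\int_0^\infty\hat w(\mu)^2\mu^{\alpha-1}d\mu=\Gamma(\alpha)\iint(\tau+s)^{-\alpha}w(\tau)w(s)\,ds\,d\tau$$
is comparable to $\|Sw\|^2$. By the Riesz representation theorem, $S^*p$ is therefore the restriction to $(0,1)$ of a function
$$\sigma_0(\zeta)=\int_0^\infty e^{-\mu\zeta}f(\mu)\mu^{\alpha-1}d\mu,\qquad\int_0^\infty f^2\mu^{\alpha-1}d\mu\le C,$$
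with real $f$. The equation $\sigma(\tau)=\sigma_0(\tau)+\int_0^\tau k(\tau-s)a(s)\sigma(s)\,ds$ defines $\sigma$ for all $\tau>0$.

We work in the variable $\eta=r+i\theta=\log\zeta$ and put $I_j=[j,j+1]$ for $j\in\mathbb Z$. Since $a$ is merely bounded, $\sigma$ need not be analytic. We extend it to $|\theta|<\pi/2$ by
$$P(\eta)=e^{\alpha\eta/2}\Big[\sigma_0(e^\eta)+\int_0^{e^r}k(e^\eta-s)a(s)\sigma(s)\,ds\Big].$$
Then $P(r)=e^{\alpha r/2}\sigma(e^r)$ and $P(\bar\eta)=\overline{P(\eta)}$.

**Lemma 1:** *$P$ is continuous, and $|P|\le C_{\theta_1}$ for $|\theta|\le\theta_1<\pi/2$. Moreover*
$$\int_{I_j}|P(r+i\theta)|\,dr\le C,\qquad|\bar\partial P(r+i\theta)|\le C|\theta|^{-\alpha}|P(r)|, \tag{2.2}$$
*where $\bar\partial P$ is the distributional derivative.*

**Proof:** The Cauchy–Schwarz inequality gives $|\sigma_0(\zeta)|\le C(\operatorname{Re}\zeta)^{-\alpha/2}$. Hence $|\sigma(\tau)|\le C\tau^{-\alpha/2}$ on $(0,1]$. The integrand in the definition of $P$ is thus bounded by $C(e^r-s)^{-\alpha}s^{-\alpha/2}$ and vanishes for $s>1$. Its contribution to $P$ is bounded in the whole strip, and continuous by uniform integrability.

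For $r\in I_j$ split the integral defining $\sigma_0$ at $\mu=e^{-j}$. The lower part is bounded by $Ce^{-\alpha j/2}$. The upper part is the Laplace transform of a function with squared $L_2$-norm at most $Ce^{\beta j}$. By (F3) its norm in $L_2(I_j,dr)$ is at most $Ce^{-\alpha j/2}$. This proves the first inequality.

For $\theta\ne0$ the function $P$ is locally Lipschitz, and only the upper limit of integration contributes to $\bar\partial P$:
$$\bar\partial P=\tfrac12e^{\alpha\eta/2}e^rk(e^\eta-e^r)a(e^r)\sigma(e^r).$$
This vanishes for $r>0$, and $|e^\eta-e^r|\ge ce^r|\theta|$. The second inequality follows. The real axis makes no contribution, since $P$ is continuous. ■

After multiplying $p$ by a fixed constant we have $|P(r)|\le1$. Fix $\delta\in(0,1)$. No constant will depend on $\delta$. Let $U$ be the bounded harmonic function in $\Sigma=\{0<\theta<\pi/2\}$ with boundary values
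$$U(r)=\log\max(|P(r)|,\delta),\qquad U(r+i\pi/2)=0 .$$
Let $\Phi$ be holomorphic in $\Sigma$ with real part $U$, and put
$$n(r)=1-U(r+i\pi/4)\ge1,\qquad n_j=n(j).$$
The function $-U$ is non-negative and vanishes on the upper edge. Harnack's inequality, in the interior and at that edge, gives $n(r)-1\le Ce^{C|r-r'|}(n(r')-1)$ and
$$c\,(n(r)-1)\le\frac{-U(r+i\theta)}{\pi/2-\theta}\le C\,(n(r)-1),\qquad\pi/4\le\theta<\pi/2. \tag{2.3}$$

**Lemma 2:** *We have*
$$|P(r+i\theta)|\le Ce^{U(r+i\theta)},\qquad0\le\theta\le\pi/4, \tag{2.4}$$
$$|P(r)|\le Ce^{U(r+i\theta)-c\,n(r)\theta^2},\qquad0\le\theta\le\pi/2. \tag{2.5}$$

**Proof:** For $\lambda\ge1$ let
$$M=\sup_{r+i\theta\in\Sigma}|P(r)|\,e^{-U(r+i\theta)+\lambda\theta^2}.$$
This is finite because $U\ge\log\delta$. Let $0\le h<\pi/2$, and let $\eta_0=r_0+i\theta_0$ lie in the strip $h/2<\theta<\pi/2$. In this strip consider
$$Q(\eta)=P(\eta-ih)\,e^{-\Phi(\eta)}\exp\big(-\tfrac\lambda2(\eta-\eta_0)^2-2i\lambda\theta_0\eta-\lambda\theta_0^2\big).$$
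The last factor has modulus $\exp(\lambda\theta^2-\lambda|\eta-\eta_0|^2/2)$. By (2.2),
$$|\bar\partial Q|\le CM|\theta-h|^{-\alpha}e^{-\lambda|\eta-\eta_0|^2/2}.$$
Uniformly in $h,\eta_0,\eta'$ we have
$$\iint_{\mathbb R^2}\frac{|\theta-h|^{-\alpha}e^{-\lambda|\eta-\eta_0|^2/2}}{|\eta-\eta'|}\,dr\,d\theta\le C\lambda^{-\beta/2}.$$
Indeed, scaling reduces this to $\lambda=1$, and there the integration in $r$ leaves only a logarithmic singularity in $\theta$. Subtracting the Cauchy transform of $\bar\partial Q$, we see that $Q$ differs from a holomorphic function by at most $CM\lambda^{-\beta/2}$.

We apply (F1) to this holomorphic function. For $h=0$ we do so in slightly narrower strips and pass to the limit. The upper edge contributes at most $C_\lambda$ in two cases. If $h\ge\pi/4$, then $|Q|\le C_\lambda$ there. If $\theta_0\le\pi/4$, harmonic measure on that edge has density at most $C/(1+(r-r_0)^2)$, and we use the first inequality in (2.2). In both cases
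$$|Q(\eta_0)|\le\sup_r|Q(r+ih/2)|+C_\lambda+CM\lambda^{-\beta/2}. \tag{2.6}$$

First take $h=0$. Then $|Q|\le1$ on the lower edge, and we obtain
$$|P(\eta_0)|e^{-U(\eta_0)+\lambda\theta_0^2}\le C_\lambda+CM\lambda^{-\beta/2},\qquad\theta_0\le\pi/4. \tag{2.7}$$
Next take $h=\theta_0$. Since $|P(r-ih/2)|=|P(r+ih/2)|$, the supremum in (2.6) is bounded by the right side of (2.7). The left side of (2.6) is now $|P(r_0)|e^{-U(\eta_0)+\lambda\theta_0^2}$. Hence $M\le C_\lambda+CM\lambda^{-\beta/2}$. A fixed large $\lambda$ gives $M\le C$. This proves (2.4), and also
$$U(r)\le U(r+i\theta)+C_0,\qquad0\le\theta\le\pi/2.$$

To improve the last inequality, let $0<h\le\pi/4$. The function $V(\eta)=U(\eta+ih)-U(\eta)+C_0$ is bounded and harmonic for $0<\theta<\pi/2-h$. It is non-negative on the lower edge, and by (2.3) at least $c(n(r)-1)h$ on the upper edge. Seen from $r+ih$, the part of the upper edge above $[r-1,r+1]$ has harmonic measure at least $ch$. So $V(r+ih)\ge c(n(r)-1)h^2$, and
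$$U(r)\le U(r+ih)+C_0\le U(r+2ih)+2C_0-c(n(r)-1)h^2 .$$
This gives (2.5). ■

We turn to $w$. For $0<|\theta|<2\pi$ define
$$W(\eta)=\frac1\pi\int_0^1\frac{w(s)}{s-e^\eta}\,ds,\qquad\Theta=\tanh W .$$
The subscript $+$ denotes limits as $\theta\downarrow0$. We have $|\operatorname{Im}W|\le\pi/4$, $\operatorname{Im}W_+(r)=w(e^r)$ and $|\operatorname{Re}W_+(r)|=|\mathcal Tw(e^r)|$. Consequently
$$c\min(1,|W|)\le|\Theta|\le\min(1,C|W|),\qquad|\operatorname{Im}\Theta_+|\le2|w|,\qquad|\Theta_+|\le C\chi. \tag{2.8}$$
The function
$$F=e^\Phi\,\Theta^2$$
is bounded and holomorphic in $\Sigma$. The quantity to be estimated is
$$y(r)=|P(r)|^{1/2}e^{-\beta r}|x(e^r)| .$$
To measure the terminal state we put
$$D_j^0=\int_{j-1}^{j+2}\!\int_{\pi/2}^{3\pi/2}|W|^2|\cos\theta|^{-\alpha}d\theta\,dr,\qquad D_j=\Big(\sum_{l\ge j}e^{\beta(l-j)}\sqrt{D_l^0}\Big)^2 .$$

**Lemma 3:** *We have $\sum_je^{(2-\alpha)j}D_j\le C[w]^2$. For $r\in I_j$,*
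$$y(r)\le C\int_0^{\pi/2}\theta^{-\alpha}e^{-cn_j\theta^2}\big(b_j|F|^{1/2}\big)(r+i\theta)\,d\theta+C\sqrt{D_j}, \tag{2.9}$$
*where the functions $b_j$ satisfy $\|b_j(\cdot+i\theta)\|_{L_m(I_j)}\le C_m$ for all $m<\infty$ and $0<\theta\le\pi/2$.*

**Proof:** For $\operatorname{Re}\zeta<0$ we have $\pi W=\int_0^\infty\hat w(\mu)e^{\mu\zeta}d\mu$. By Plancherel's theorem, the integral of $|W|^2|\operatorname{Re}\zeta|^{-\alpha}$ over this half-plane is a constant multiple of $[w]^2$. This is the first assertion for $D^0_j$. It carries over to $D_j$ by Young's convolution inequality, since $\beta<1-\alpha/2$. The mean value inequality on discs of radius $\theta-\pi/2$ also gives
$$|W(r+i\theta)|\le C(\theta-\pi/2)^{\alpha/2-1}\sqrt{D^0_j},\qquad r\in I_j,\quad\pi/2<\theta\le3\pi/4. \tag{2.10}$$

Put $\eta_j=j+3\pi i/4$ and $b_j=1+|W-W(\eta_j)|$. The two functions $\operatorname{Re}\exp(\pm(W-\operatorname{Re}W(\eta_j)))$ are harmonic for $0<\theta<2\pi$. They are at most $1$ at $\eta_j$, and everywhere at least $2^{-1/2}\exp(\pm\operatorname{Re}(W-W(\eta_j)))$. The Poisson formula in the strip between the heights $\theta$ and $3\pi/2$ therefore bounds $\int_{I_j}\exp b_j(r+i\theta)\,dr$ by $C$. This proves the assertion on $b_j$. Distinguishing $|W|\le1$ from $|W|>1$ in (2.8), we find
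$$|W|\le Cb_j|\Theta|+|W(\eta_j)|. \tag{2.11}$$

Let $\tau=e^r$. Let $\Gamma$ consist of the circular arc from $\tau$ to $\tau e^{3\pi i/4}$, followed by the radial ray to infinity. The residue theorem on $\Gamma$ and its mirror image shows that $\operatorname{Im}\int_\Gamma k(\zeta-\tau)(s-\zeta)^{-1}d\zeta$ equals $\pi k(s-\tau)$ for $s>\tau$ and $0$ for $0<s<\tau$. By Fubini's theorem $x(\tau)=\operatorname{Im}\int_\Gamma k(\zeta-\tau)W\,d\zeta$. Hence
$$e^{-\beta r}|x(e^r)|\le C\int_0^{3\pi/4}\theta^{-\alpha}|W(r+i\theta)|\,d\theta+C\int_r^\infty e^{\beta(r'-r)}|W(r'+3\pi i/4)|\,dr'.$$
Multiply by $|P(r)|^{1/2}\le1$. Use (2.11) and (2.5) where $\theta<\pi/2$, and use (2.10) for all remaining terms. This gives (2.9). ■

We fix the exponents
$$\kappa=\beta/20,\qquad m_1=1/(1+\kappa),\qquad m_2=2/(1-\kappa),$$
and measure $F$ on the two edges of $\Sigma$ by
$$A_j=\|F\|_{L_{m_1}(I_j)},\qquad B_j=\int_{I_j}|\Theta(r+i\pi/2)|^2dr .$$
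For a non-negative sequence $X$ we write
$$X_j^*=\sum_le^{-c(j-l)^2}X_l,\qquad\|X\|_n=\sum_je^{(2-\alpha)j}n_j^{-\beta}X_j .$$
The constant $c$ in the star may decrease from line to line, but never depends on $\varepsilon$ or $\lambda$. Since $n_l\le Ce^{C|j-l|}n_j$, fixed powers of $n_j$ can be moved through a star at the cost of a constant. Likewise $X^{**}\le CX^*$ and $\|X^*\|_n\le C\|X\|_n$. As $|\Theta|\le C\min(1,e^{-r})$, both $\|A\|_n$ and $\|B\|_n$ are finite.

We call $(X,Y)$ a *bound for $F$* if $|F|\le f_1+f_2$ on the real axis, with $\|f_1\|_{L_{m_1}(I_j)}\le X_j$ and $\|f_2\|_{L_\infty(I_j)}\le Y_j$. For example, $(A,0)$ is a bound for $F$.

**Lemma 4:** *Let $(X,Y)$ be a bound for $F$. For $1\le m\le2$, $\lambda\ge0$, $0<\theta<\pi/2$ and $\varepsilon>0$,*
$$\|F(\cdot+i\theta)\|_{L_m(I_j)}\le C\theta^{1/m-1/m_1}e^{-\lambda\theta}X_j^*+CY_j^*+C_\lambda(\pi/2-\theta)^{1/m-1}B_j^*, \tag{2.12}$$
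$$\|y\|^2_{L_{m_2}(I_j)}\le\varepsilon n_j^{-4\beta/5}X_j^*+n_j^{-\beta}(CY_j^*+C_\varepsilon B_j^*)+CD_j, \tag{2.13}$$
$$\|B\|_n\le\varepsilon\|A\|_n+C_\varepsilon[w]^2. \tag{2.14}$$

**Proof:** Apply (F1) with exponent $m_1$ to $F(\eta)\exp(-(\eta-j)^2-i\lambda\eta)$. The Poisson kernels of the two edges are dominated by the half-plane kernels $\Pi_\theta$ and $\Pi_{\pi/2-\theta}$. Write $e_j(r)=e^{-(r-j)^2}$. With Jensen's inequality on the upper edge we obtain, on $I_j$,
$$|F(\cdot+i\theta)|\le Ce^{-\lambda\theta}\big[\Pi_\theta*(e_jf_1)^{m_1}\big]^{1/m_1}+CY_j^*+C_\lambda\,\Pi_{\pi/2-\theta}*\big(e_j|\Theta(\cdot+i\pi/2)|^2\big).$$
We have $\|e_jf_1\|_{m_1}\le CX_j^*$, and $\|\Pi_\theta\|_{m'}\le\theta^{1/m'-1}$ for $m'\ge1$. Young's inequality gives (2.12).

For (2.13) take $m=1/(1-2\kappa)$. Since $2m>m_2$, Hölder's inequality bounds the $L_{m_2}(I_j)$-norm of $b_j|F|^{1/2}$ at height $\theta$ by $C\|F(\cdot+i\theta)\|_{L_m(I_j)}^{1/2}$. Insert this and (2.12) into (2.9), using Minkowski's inequality. We have
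$$e^{-cn_j\theta^2}\le Cn_j^{-2\beta/5}\theta^{-4\beta/5}. \tag{2.15}$$
The coefficient of $(X_j^*)^{1/2}$ is therefore at most
$$Cn_j^{-2\beta/5}\int_0^{\pi/2}\theta^{-1+\beta/8}e^{-\lambda\theta/2}d\theta,$$
and this integral tends to zero as $\lambda\to\infty$. For the other two terms we use
$$\int_0^{\pi/2}\theta^{-\alpha}(\pi/2-\theta)^{-\kappa}e^{-cn_j\theta^2}d\theta\le Cn_j^{-\beta/2}.$$
This proves (2.13).

For (2.14) we use that every holomorphic $f$ in the unit disc $\mathbb D$ satisfies
$$|f(0)|^2\le\varepsilon\iint_{\mathbb D}|f|^2+C_\varepsilon\iint_{\mathbb D\cap\{\operatorname{Im}>0\}}|f|^2 .$$
Otherwise Montel's theorem would produce a function which vanishes on the upper half-disc but not at $0$. Apply the inequality to $\Theta$ on discs of radius $d=1/(2n_j)$ centred at $r+i\pi/2$, and integrate over $r\in I_j$.

In the lower half-discs $|\Theta|^2\le C|F|$ by (2.3), and we use (2.12) with $m=1$, $\lambda=0$ and the bound $(A,0)$. The upper half-discs contribute at most $C_\varepsilon d^{\alpha-1}D_j^0$. Thus
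$$B_j\le C\varepsilon(A_j^*+B_j^*)+C_\varepsilon n_j^\beta D_j .$$
Take the norm $\|\cdot\|_n$, absorb the term with $B^*$, and apply Lemma 3. ■

**Proof of Theorem 1:** Let $0<\varepsilon<1$. We apply Cauchy's formula across the real axis to
$$\Psi=P\,\Theta^2,\qquad0<|\theta|\le\pi/4 .$$
This function is bounded and satisfies $\Psi(\bar\eta)=\overline{\Psi(\eta)}$. For $\theta>0$, Lemmas 1 and 2 give
$$|\Psi|\le C|F|,\qquad|\bar\partial\Psi|\le C\theta^{-\alpha}e^{-cn(r)\theta^2}|F| .$$
Its jump across the axis is $2iP\operatorname{Im}\Theta_+^2$. We use (2.8), the relation $w=v+\tilde ax$, and $x(e^r)=0$ for $r>0$. The modulus of the jump is then at most
$$8|P||\Theta_+||w|\le8|P||\Theta_+||v|+Cy|F|^{1/2}. \tag{2.16}$$
Put $G_j=\int_{I_j}|P||\Theta_+||v(e^r)|\,dr$. Since $G_j=0$ for $j\ge0$,
$$\mathcal G:=\sum_je^{(2-\alpha)j}G_j\le C\int_0^1|\sigma||v|\chi\,d\tau .$$

Fix a smooth function $\psi$ which equals $1$ on $[-1,2]\times[-\pi/8,\pi/8]$ and is supported in $(-2,3)\times(-\pi/4,\pi/4)$. The function $\psi(\eta-j)\Psi(\eta)$ is the Cauchy transform of its distributional $\bar\partial$-derivative. On $I_j$ this splits $\Psi_+$ into three terms.

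*The jump term.* By (F2), its $L_{m_1}(I_j)$-quasinorm is bounded by a multiple of the integral of (2.16) over $[j-2,j+3]$. As $1/m_2+1/(2m_1)=1$,
$$\int_{I_l}y|F|^{1/2}dr\le\|y\|_{L_{m_2}(I_l)}A_l^{1/2}.$$
Apply (2.13) with the bound $(A,0)$ and with a small multiple of $\varepsilon^2$ in place of $\varepsilon$. The quasinorm is then at most
$$CG_j^*+n_j^{-2\beta/5}\big(\varepsilon A_j^*+C_\varepsilon(B_j^*+n_j^\beta D_j^*)\big).$$

*The term containing $\bar\partial\Psi$ off the axis.* It is continuous, since its density is $O(|\theta|^{-\alpha})$. The integral of the modulus of the Cauchy kernel over $I_j$ is at most $C(1+|\log|\theta||)$. So the $L_1(I_j)$-norm of this term is at most
$$C\int_0^{\pi/4}(1+|\log\theta|)\,\theta^{-\alpha}e^{-cn_j\theta^2}\int_{j-2}^{j+3}|F(r+i\theta)|\,dr\,d\theta\le n_j^{-2\beta/5}(\varepsilon A_j^*+C_\varepsilon B_j^*).$$
Here we used (2.15), and (2.12) with $m=1$, the bound $(A,0)$ and large $\lambda$.

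*The term containing $\bar\partial\psi$.* Its density is supported at a fixed distance from $I_j$. Its supremum on $I_j$ is therefore at most
$$C\int_0^{\pi/4}\!\int_{j-2}^{j+3}|F|\,dr\,d\theta\le\varepsilon A_j^*+C_\varepsilon B_j^*,$$
again by (2.12).

On the real axis $|F|\le|\Psi_+|+\delta|\Theta_+|^2$. We have thus found a new bound $(X,Y)$ for $F$:
$$Y_j=\varepsilon A_j^*+C_\varepsilon(B_j^*+n_j^\beta D_j^*)+C\delta\min(1,e^{-2j}),\qquad X_j=C\big(G_j^*+n_j^{-2\beta/5}Y_j\big).$$
Lemma 3 and (2.14), the latter with a sufficiently small parameter, give
$$\|Y\|_n\le C\varepsilon\|A\|_n+C_\varepsilon[w]^2+C\delta. \tag{2.17}$$
Since $A\le C(X+Y)$, we have $\|A\|_n\le C\mathcal G+C\|Y\|_n$. One fixed small value of $\varepsilon$ now yields
$$\|A\|_n\le C(\mathcal G+[w]^2+\delta). \tag{2.18}$$

We return to an arbitrary $\varepsilon$ and apply (2.13) with the new bound. As $n_j^{-6\beta/5}\le n_j^{-\beta}$, the estimates (2.14), (2.17) and (2.18) give
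$$\begin{aligned}\sum_je^{(2-\alpha)j}\|y\|_{L_2(I_j)}^2&\le C\varepsilon\mathcal G+C\|Y\|_n+C_\varepsilon\|B\|_n+C[w]^2\\&\le C\varepsilon\mathcal G+C_\varepsilon[w]^2+C\delta .\end{aligned}$$
Neither $y$ nor $\mathcal G$ depends on $\delta$, so we may let $\delta\to0$. Finally,
$$\int_0^1|\sigma|x^2d\tau=\int_{-\infty}^0e^{(3-5\alpha/2)r}y(r)^2dr,$$
and $3-5\alpha/2\ge2-\alpha$ precisely when $\alpha\le2/3$. This proves (2.1). ■

## 3. Global Optimality Conditions for (1.1–3)

**Theorem 2:** *Assume (A1)–(A3) with $\alpha\le2/3$. There are $R,c>0$, independent of $q\in H$ and $\nu\ge0$, such that (1.4) holds for all $u_0,u\in U_{ad}$. In particular,*
$$J(u_0)-\inf_{U_{ad}}J\le2\Delta(u_0)\qquad\text{whenever }\|Z(u_0)-q\|\le R. \tag{3.1}$$

**Proof:** Let $x$ be the state of $u$. Omitting the argument $t$, we put
$$w=g(x,u)-g(x_0,u_0),\qquad v=g(x_0,u)-g(x_0,u_0),\qquad\tilde a=\int_0^1g_x(x_0+s(x-x_0),u)\,ds .$$
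Then $x-x_0=Kw$, $Z(u)-Z(u_0)=Sw$ and $w=v+\tilde aKw$. By (A2),
$$|v|\ge\gamma|u-u_0|,\qquad|\tilde a-a|\le C(|Kw|+|v|),\qquad\|w\|_2\le C\|v\|_2 .$$
The adjoint equation gives $(p_0,Sw)=\int\sigma(w-aKw)\,dt$. Hence
$$J(u)-J(u_0)=\int_0^T[\mathcal H(t,u)-\mathcal H(t,u_0)]\,dt+\tfrac12\|Sw\|^2+\int_0^T\sigma(\tilde a-a)Kw\,dt. \tag{3.2}$$

For fixed $t$ use the flux $\omega=g(x_0(t),u,t)$ as the variable. Then $\mathcal H=\sigma\omega+\nu h(\omega)$, where $h(\omega)=u^2/2$ and
$$|h'|=|u|/g_u\le C_1,\qquad h''=(g_u-ug_{uu})/g_u^3 .$$
If $\nu>0$, then $h''\ge c$ by (A3). So $\mathcal H$ is convex in $\omega$ for every $\nu\ge0$.

Let $\bar\omega(t)$ be a measurable minimizer. For admissible $\omega$ the product $(\sigma+\nu h'(\bar\omega))(\omega-\bar\omega)$ is non-negative, and so equals its modulus. Therefore
$$\mathcal H-\min\mathcal H\ge c\,e(\omega-\bar\omega),\qquad e(v):=(|\sigma|-C_1\nu)_+|v|+\nu v^2 .$$
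We add these inequalities for $u$ and $u_0$ and use $e(v'-v'')\le2e(v')+2e(v'')$. With $E=\int_0^Te(v)\,dt$ this gives
$$\int_0^T[\mathcal H(t,u)-\mathcal H(t,u_0)]\,dt+2\Delta(u_0)\ge c_1E. \tag{3.3}$$

We have $|\sigma|\le(|\sigma|-C_1\nu)_++C_1\nu$. The functions $v$ and $\chi$ are bounded, and $\|\chi\|_2\le C\|v\|_2$. It follows that
$$\int_0^T(|\sigma|+\nu)v^2dt+\int_0^T|\sigma||v|\chi\,dt\le CE. \tag{3.4}$$
By Young's inequality and (3.4), the modulus of the last integral in (3.2) is at most
$$\tfrac{c_1}4E+C\int_0^T|\sigma|(Kw)^2dt .$$
By Theorem 1 with a small fixed $\varepsilon$, and (3.4) again, this is at most $\frac{c_1}2E+C_2\|p_0\|\|Sw\|^2$. None of the constants depends on $q$ or $\nu$. Now (1.4), with $R=1/(2C_2)$, follows from (3.2)–(3.4). ■

Since $\mathcal H$ is convex in $\omega$, stationarity is equivalent to the usual first order condition
$$\int_0^T(\nu u_0+g_u\sigma)(u-u_0)\,dt\ge0\quad\text{for all }u\in U_{ad}.$$

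For $0\le s\le1$ define $u^{[s]}\in U_{ad}$ by $g(x_0,u^{[s]})=(1-s)g(x_0,u_0)+s\bar\omega$. For this control $|v|+|w|\le Cs$. Convexity and (3.2) give
$$J(u^{[s]})\le J(u_0)-s\Delta(u_0)+C(1+\|p_0\|)s^2. \tag{3.5}$$
In particular, locally optimal controls are stationary. Replacing $u_0$ by a minimizer of $J(u^{[s]})$ over $s\in[0,1]$ is one step of the *conditional gradient method* [11] in the flux variable.

**Theorem 3:** *Under the assumptions of Theorem 2 an optimal control exists, and the following statements hold.*

*(i) A stationary control with $\|p_0\|<R$ is the unique globally optimal control.*

*(ii) The reachable set $Z(U_{ad})$ has reach at least $R$ in the sense of [10]: every point at distance less than $R$ from it has exactly one nearest point in it.*

*(iii) Let $u,u'$ be optimal for the targets $q,q'$ and the same $\nu$, with residuals of norm at most $R/2$. Then*
$$\|Z(u)-Z(u')\|\le2\|q-q'\|,\qquad\sqrt\nu\,\|u-u'\|_2\le C\|q-q'\| .$$

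*(iv) If the conditional gradient method starts at a control with $J\le R^2/2$, then after $l$ steps $J-\min J\le C/l$.*

*The constant $C$ is independent of $q$ and $\nu$.*

**Proof:** Along a subsequence of a minimizing sequence, the fluxes $N(x_l,u_l)$ converge weakly* in $L_\infty$ to some $\omega$. Then $x_l\to x=\phi+K\omega$ uniformly, and $g(x,u_l)$ also converges weakly* to $\omega$. So $\omega$ lies between the values of $g(x,\cdot)$ at the two control bounds, and $\omega=g(x,u)$ for some $u\in U_{ad}$. Both terms of $J$ are convex in the flux when $x$ is fixed. By weak lower semicontinuity, $u$ is optimal.

(i) Optimality follows from (1.4). If $J(u)=J(u_0)$, then (1.4) gives $Sw=0$. By (A1) the Laplace transform of $w$ vanishes. Hence $w=0$, $v=0$ and $u=u_0$.

(ii) Apply (i) to an optimal control for $\nu=0$.

(iii) Adding (1.4) for the two targets gives
$$(q'-q,\,Z(u')-Z(u))\ge\tfrac12\|Z(u')-Z(u)\|^2+2c\nu\|u'-u\|_2^2 .$$
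Both estimates follow.

(iv) The cost does not increase, so all residuals have norm at most $R$. Let $d_l$ be the excess cost after $l$ steps. By (3.1) and (3.5),
$$d_{l+1}\le d_l-sd_l/2+C_3s^2\qquad(0\le s\le1),$$
where we may take $C_3\ge R^2$. The choice $s=d_l/(4C_3)$ gives $d_{l+1}\le d_l-d_l^2/(16C_3)$. Hence $d_l\le16C_3/l$. ■

**Remark:** The optimal control has $\|p_0\|<R$ whenever
$$\operatorname{dist}(q,Z(U_{ad}))^2+\nu T\max(u_1^2,u_2^2)<R^2 .$$
The theorem thus covers all small perturbations in $H$ of reachable targets, for all small $\nu\ge0$.

Suppose also that $J$ has a second order expansion in $L_\infty$, and let $u_0$ be stationary with $\|p_0\|\le R$. Applying (1.4) along a segment gives
$$J''(u_0)[u-u_0,u-u_0]\ge2c\int_0^T(|\sigma|+\nu)(u-u_0)^2dt$$
for all $u\in U_{ad}$ with $J'(u_0)(u-u_0)=0$. For $\nu>0$, the second variation is therefore coercive on the cone of the necessary condition in [13, Theorem 2].

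The restrictions on $\alpha$ and on the residual cannot be removed.

**Theorem 4:** *For each $\alpha\in(0,1)$ there are data satisfying (A1)–(A3), with $\nu=0$, and a target for which a stationary control is not locally optimal in $L_2$. If $\alpha>2/3$, this occurs with arbitrarily small residuals while all data except the target are fixed.*

**Proof:** Take $T=1$, $\phi=0$, $k(t)=t^{-\alpha}$, $[u_1,u_2]=[0,1]$ and
$$g=u-b(x),\qquad b(x)=x^2/(1+x^2).$$
In reversed time let $Sw=\hat w$ and $H=L_2((0,\infty),\mu^{\alpha-1}d\mu)$. For $u_0=0$ we have $x_0=0$, $a=0$ and $p_0=-q$. Given $\lambda>0$ and $\tau_1\in(0,1)$, put
$$p_0(\mu)=\lambda\tau_1^{1-\alpha/2}\mu^{1-\alpha}e^{-\mu\tau_1}(1-4\mu\tau_1+2\mu^2\tau_1^2).$$
Then $\|p_0\|=C\lambda$, with $C$ independent of $\tau_1$, and
$$\sigma(\tau)=\lambda\tau_1^{1-\alpha/2}\frac{(\tau-\tau_1)^2}{(\tau+\tau_1)^3}\ge0 .$$
So $u_0$ is stationary.

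Let $u$ be the indicator function of $(\tau_1,\tau_1+\varepsilon)$, with state $x$. Then
$$J(u)-J(0)=\int\sigma u\,d\tau-\int\sigma b(x)\,d\tau+\tfrac12\|Su-Sb(x)\|^2,$$
and the first integral is $O(\varepsilon^3)$. Gronwall's lemma gives $|x|\le CKu\le C\varepsilon^\beta$. Hence $b(x)\le C\varepsilon^\beta Ku$ and $\int\tau^{-\alpha/2}b(x)\,d\tau=o(\varepsilon)$.

Since $\|Sf\|\le C\int\tau^{-\alpha/2}|f|\,d\tau$, we obtain $\|Sb(x)\|=o(\varepsilon)$ and $\|Su\|\le C\varepsilon\tau_1^{-\alpha/2}$. Moreover $x/\varepsilon$ converges in $L_1$ to the function equal to $(\tau_1-\tau)^{-\alpha}$ on $(0,\tau_1)$ and zero elsewhere. By Fatou's lemma,
$$\limsup_{\varepsilon\to0}\varepsilon^{-2}(J(u)-J(0))\le-c\lambda\tau_1^{1-5\alpha/2}+C\tau_1^{-\alpha},$$
where $c,C$ depend only on $\alpha$. The right side is negative for $\lambda=(2C/c)\tau_1^{3\alpha/2-1}$. If $\alpha>2/3$, this value tends to zero with $\tau_1$. ■

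## 4. Application to Boundary Control of the Heat Equation

Let $1\le\ell\le\infty$ and $q\in L_2(0,\ell)$. We minimize
$$\frac12\int_0^\ell(z(T,\xi)-q(\xi))^2d\xi+\frac\nu2\int_0^Tu^2dt \tag{4.1}$$
over $u\in U_{ad}$, subject to
$$z_t=z_{\xi\xi},\qquad z(0,\xi)=0,\qquad-z_\xi(t,0)=g(z(t,0),u(t),t), \tag{4.2}$$
and $z_\xi(t,\ell)=0$ if $\ell<\infty$. Up to a reflection, the example in [13] has $\ell=1$. Non-linear heat transfer on the half-line goes back to Mann and Wolf [16].

Let $\mathcal X=[x_-,x_+]$ contain $0$. We assume that $g$ satisfies the conditions on $g$ in (A2) and (A3), and that
$$g(x_-,u,t)\ge0\ge g(x_+,u,t)\qquad\text{for }u_1\le u\le u_2. \tag{4.3}$$
Extend $g$ to be constant in $x$ on each side of $\mathcal X$. The extended problem is globally Lipschitz, and by the maximum principle its solution stays in $\mathcal X$. So the state bound in (A2) holds for every $\ell$.

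An example is the Stefan–Boltzmann law $g=u-x|x|^3$, with arbitrary control bounds. For $\nu=0$ one may also take $g=u^4-x|x|^3$ with $u_1>0$.

The Green's functions are
$$G_\infty(\xi,t)=(\pi t)^{-1/2}e^{-\xi^2/(4t)},\qquad G_\ell(\xi,t)=\sum_{j\in\mathbb Z}G_\infty(\xi+2j\ell,t)\quad(0\le\xi\le\ell).$$
With $x(t)=z(t,0)$ the problem takes the form (1.1–3). The operator $K_\ell$ has the kernel $G_\ell(0,t-s)$, and
$$S_\ell w=\int_0^TG_\ell(\cdot,T-t)w(t)\,dt .$$

**Theorem 5:** *Under the assumptions of this section the following holds for every $T>0$.*

*(i) For $\ell=\infty$, all conclusions of Theorems 2 and 3 hold for (4.1–2).*

*(ii) There are $R',c>0$, independent of $\ell\in[1,\infty)$, $q$ and $\nu>0$, with the following property. If $u_0\in U_{ad}$ satisfies*
$$\|p_0\|\le R'\min\big(1,\ \nu e^{\ell^2/(5T)}\big),$$
*then for all $u\in U_{ad}$*
$$J(u)\ge J(u_0)-2\Delta(u_0)+c\nu\|u-u_0\|_2^2+\tfrac14\|Z(u)-Z(u_0)\|^2 .$$

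*(iii) For each finite $\ell$ there are control bounds and a control-affine $g$ as above with the following property. For every $\nu>0$ some target admits a stationary control with $\|p_0\|=\nu\sqrt\ell$ which is not locally optimal in $L_\infty$.*

**Proof:** (i) The semigroup property gives
$$\int_0^\infty G_\infty(\xi,\tau)G_\infty(\xi,s)\,d\xi=(\pi(\tau+s))^{-1/2}.$$
So (A1) holds with $\alpha=1/2$.

(ii) Put $\rho=e^{-\ell^2/(5T)}$, and extend functions on $(0,\ell)$ by zero. For $|\xi|\ge\ell$ and $t\le T$ we have $G_\infty(\xi,t)\le C\rho e^{-\xi^2/(40T)}$. Hence
$$\|(K_\ell-K_\infty)w\|_\infty+\|(S_\ell-S_\infty)w\|\le C\rho\|w\|_1 .$$
Let $\sigma_\ell$ be the adjoint state of $u_0$. Let $\sigma_\infty$ solve the adjoint equation of the half-line with the same $p_0$ and $a$. Subtracting the two equations gives
$$\|\sigma_\ell-\sigma_\infty\|_\infty\le C\rho\|p_0\|,\qquad\|\sigma_\infty\|_2\le C\|p_0\| .$$

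Define $w,v,\tilde a$ as in the proof of Theorem 2. Then $w-\tilde aK_\infty w$ differs from $v$ by at most $C\rho\|v\|_2$ in $L_\infty$. Apply Theorem 1 to $\sigma_\infty$, $K_\infty$ and $S_\infty$, and then replace each of them by its counterpart on the rod. We obtain
$$\int_0^T|\sigma_\ell|(K_\ell w)^2dt\le2\varepsilon\int_0^T|\sigma_\ell||v|\chi\,dt+C_\varepsilon\|p_0\|\big(\|S_\ell w\|^2+\rho\|v\|_2^2\big).$$
The relations (3.2)–(3.4) hold on the rod with constants independent of $\ell$. The additional term satisfies
$$\rho\|p_0\|\|v\|_2^2\le R'\nu\|v\|_2^2\le R'E .$$
For small $R'$ it is absorbed, and the proof ends as that of Theorem 2.

(iii) The reciprocals of the eigenvalues $(j\pi/\ell)^2$, $j\ge1$, are summable. By the Müntz theorem on a finite interval [20], the functions $e^{-(j\pi/\ell)^2(T-t)}$, $j\ge0$, do not span a dense subspace of $L_1(0,T)$. So there is a bounded $w\ne0$ orthogonal to all of them. Then $S_\ell w=0$ and $\int w\,dt=0$. Also $K_\ell w\ne0$, since zero boundary temperature would force $z=0$.

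Choose $\Lambda$ with $2\Lambda\|K_\ell w\|_2^2>\|w\|_2^2$, and take
$$[u_1,u_2]=[0,2],\qquad g=u-1+\Lambda x^2-x^3,\qquad q\equiv\nu .$$
Condition (4.3) holds on a large interval. The control $u_0\equiv1$ has state $0$, residual $p_0\equiv-\nu$ and adjoint state $\sigma\equiv-\nu$. It is therefore stationary.

For small $\varepsilon$ put $x=\varepsilon K_\ell w$ and $u=1+\varepsilon w-\Lambda x^2+x^3$. This control is admissible and has the flux $\varepsilon w$, so its terminal state is again zero. Hence
$$J(u)-J(u_0)=\frac\nu2\Big[\varepsilon^2\big(\|w\|_2^2-2\Lambda\|K_\ell w\|_2^2\big)+O(\varepsilon^3)\Big]<0 .\qquad■$$

**Remark:** By (iii), the dependence on $\nu$ in (ii) cannot be removed for general $g$. The obstruction is a non-zero flux which leaves no trace at time $T$, and no such flux exists on the half-line. The example needs $\nu>0$. We have not decided whether Theorem 3(i) holds on a finite rod for $\nu=0$.
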